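# Monte Carlo Planning with Continuous Actions and Arbitrary State Spaces: Multilevel Smoothing and Optimal Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse sampling finds an $\varepsilon$-optimal action with a number of simulator calls that does not depend on the state space, but it needs finitely many actions. Discretizing a continuous action space makes the exponent of $1/\varepsilon$ grow with the horizon, and makes the cost superpolynomial under discounting. We show that both losses are avoidable. Let the actions be $d$-dimensional, and let the rewards and the transition laws be $\beta$-Hölder in the action, the latter in total variation. No regularity in the state is assumed. For every fixed horizon, the optimal number of calls is $\varepsilon^{-2-d/\beta}$ up to logarithmic factors, as for a single decision. For every discount $\gamma<1$ it is polynomial in $1/\varepsilon$, and we determine its exponent up to a factor that tends to one as the Hölder constant grows. The planner splits the next value function into corrections and smooths each over its own action window, which is wide when the correction is small. Its running time is linear in its number of calls. Our lower bounds also show that the power of the logarithm must grow linearly with the horizon.

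## 1 Introduction

*Monte Carlo planning* computes a near-optimal action at one state of a Markov decision process (MDP) from calls to a simulator. Kearns, Mansour and Ng (2002) showed that the number of calls need not depend on the state space. Multilevel Monte Carlo makes this number polynomial in $1/\varepsilon$ for discounted problems (Beck et al., 2023). Both results need a finite action set. Meunier, Reisinger and Zhang (2025) point out this gap and obtain a polynomial bound for continuous actions under sufficiently strong entropy regularization. To our knowledge, it has remained open whether the unregularized problem admits a polynomial bound on arbitrary state spaces, even for dynamics that are Lipschitz in the action. We show that it does, and we find the optimal exponent for every fixed horizon.

**Two Obstacles.** *Branching.* Maximizing a Lipschitz function to accuracy $\varepsilon$ takes a grid of $\varepsilon^{-d}$ actions. A search tree of depth $H$ on this grid has $\varepsilon^{-dH}$ action sequences, and variance reduction leaves this number unchanged. *Smooth values are not enough.* If only the rewards and the optimal action values are known to be smooth, every planner pays an exponent linear in $H$ (Proposition 8).

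We start from the smoothing transfer of Haußmann, Çelikok and Kandemir (2026). It replaces a single action by a possibly signed average over a window, at the price of a modulus of the function being averaged. For a function $a\mapsto\int u\,dP(\cdot\mid s,a)$, this modulus is proportional to $\|u\|_\infty$, however irregular $u$ is. They bound $\|u\|_\infty$ by the range of the values and use one window. We take for $u$ the *difference* of two successive approximations of the next value function. Accurate approximations are expensive to sample, but their difference is small, so it can be sampled at few actions.

**Table 1: Calls at a Glance.** Dependence on $\varepsilon$, up to logarithmic factors. The first two rows use a grid of $\varepsilon^{-d/\beta}$ actions, with $\beta\le1$. Here $K=L^{d/\beta}$ for the Hölder constant $L$. In the last column, $\gamma\geq\frac12$ and $o(1)$ refers to $L\to\infty$.

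| Method | Fixed horizon $H$ | Discount $\gamma$ |
|---|---|---|
| Sparse sampling on a grid | $\varepsilon^{-(2+d/\beta)H}$ | $\exp(\Theta(\log^2(1/\varepsilon)))$ |
| Any worst-case bound for finite actions, applied to a grid | at least $\varepsilon^{-dH/\beta}$ | $\exp(\Omega(\log^2(1/\varepsilon)))$ |
| Algorithm 1, all $\beta>0$ | $\varepsilon^{-2-d/\beta}$ | $\varepsilon^{-(1+o(1))\log K/\log(1/\gamma)}$ |
| Lower bound, any planner | $\varepsilon^{-2-d/\beta}$ | $\varepsilon^{-(1-o(1))\log K/\log(1/\gamma)}$ |

**Theorem 1 (Informal).** *Let the rewards and transition laws be $\beta$-Hölder in a $d$-dimensional action. On every Borel state space, one algorithm attains the bounds in the third row of Table 1, in calls and in arithmetic operations. No planner has better worst-case exponents than those in the fourth row.*

**Contributions.** *(i)* We give a planner for all $\beta>0$, all horizons and all discounts (Theorem 5). *(ii)* We prove a lower bound with the same exponent in $\varepsilon$ and, up to constants and a logarithm, the same exponential base in $H$ (Theorem 6). *(iii)* We locate the discounted exponent and show that it exceeds $2+d/\beta$ for every $\gamma>0$ (Corollary 7).

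**Related Work.** *Finite actions.* Kearns et al. (2002) give a quasi-polynomial upper bound and a lower bound that is exponential in the horizon. Grill et al. (2019) obtain polynomial bounds with entropy regularization, and Beck et al. (2023) obtain them without it. Syed and Wang (2023) treat nested expectations of fixed depth.

*Continuous actions.* Tree search with progressive widening (Auger et al., 2013) or with continuum-armed bandits at the nodes (Mao et al., 2020) has convergence exponents that deteriorate with the depth. The latter work treats deterministic dynamics, which our assumption generally excludes. Meunier et al. (2025) need no smoothness, but they require $\gamma\exp(\text{value range}/\text{temperature})<1$, which fails as the regularization vanishes.

*Structure in the state.* Chow and Tsitsiklis (1991) and Maran et al. (2024) use smoothness in the state, and the state dimension enters their exponents. Rust (1997) avoids this dimension for finite actions and bounded transition densities. Haußmann et al. (2026) reach the exponent $2+d/\beta$ for $\beta\leq2$, given bounded densities and a Bellman-complete class of small entropy. Lev-Yehudi and Indelman (2026) address the dependence on the horizon by sampling on a graph. By Theorem 6, a subexponential dependence on $H$ needs assumptions beyond ours.

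## 2 Setting and well-posedness

**Definition 2 (MDP and simulator).** The state space $S$ is a Borel space, and $A=[0,1]^d$ carries the maximum norm. A *call* at $(h,s,a)$ uses fresh randomness and returns a reward in $[0,1]$ with mean $r_h(s,a)$ and a next state with law $P_h(\cdot\mid s,a)$. Their joint law is a Borel kernel. For a horizon $H$ and a discount $\gamma\in(0,1]$, let $V^*_{H+1}=0$ and
$$Q^*_h(s,a)=r_h(s,a)+\gamma\int V^*_{h+1}\,dP_h(\cdot\mid s,a),\qquad V_h^*(s)=\sup_{a\in A}Q_h^*(s,a).$$
The values lie in $[0,B]$, where $B=\sum_{i=0}^{H-1}\gamma^i$. The *undiscounted problem* has $\gamma=1$ and $H<\infty$. The *discounted problem* has $\gamma<1$, $H=\infty$ and a model that does not depend on $h$.

Fix $\beta>0$ and let $k=\lceil\beta\rceil-1$. For a $k$ times continuously differentiable function $f$ on $A$, let
$$[f]_\beta=\max_{|\alpha|=k}\ \sup_{a\ne a'}\frac{|\partial^\alpha f(a)-\partial^\alpha f(a')|}{\|a-a'\|^{\beta-k}}.$$
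For other functions, $[f]_\beta=\infty$.

**Assumption 1 (Smoothness in the action).** There is a known $L\ge1$ such that, for all $h$, $s$ and Borel $u:S\to[-1,1]$,
$$[r_h(s,\cdot)]_\beta\le L,\qquad\Big[a\mapsto\int u\,dP_h(\cdot\mid s,a)\Big]_\beta\le L.$$

For $\beta=1$, this is Lipschitz continuity in total variation, as in Antos et al. (2007). For example, let $S'=F(s,a)+Z$ with a standard Gaussian $Z$ in any dimension, and let $F(s,\cdot)$ be $L$-Lipschitz into the Euclidean norm. Pinsker's inequality gives the condition on $P_h$, and $F$ need only be Borel in $s$.

By backward induction, $Q_h^*$ is Borel and continuous in $a$. So $V_h^*$ is a supremum over countably many actions and is Borel.

**Definition 3 (Planner).** An *$\varepsilon$-planner with $N$ calls* takes a state $s$, makes at most $N$ adaptively chosen calls, and returns $(\widehat V,\widehat a)$. On every MDP that satisfies Assumption 1, it must achieve
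$$\mathbb E|\widehat V-V_1^*(s)|\le\varepsilon,\qquad \mathbb E\big[V_1^*(s)-Q_1^*(s,\widehat a)\big]\le\varepsilon. \tag{1}$$
The least such $N$ is $N_H(\varepsilon)$ in the undiscounted problem and $N_\gamma(\varepsilon)$ in the discounted problem.

The loss of a policy is the expected discounted sum of its action gaps. So running an $(\varepsilon/B)$-planner at every visited state gives an $\varepsilon$-optimal policy.

Throughout,
$$q=2+d/\beta,\qquad K=L^{d/\beta}.$$
The number $K$ plays the role of the number of actions, and it does not depend on $\varepsilon$. The positive constants $c$ and $C$ depend only on $\beta$ and $d$, and may change between occurrences.

## 3 Multilevel smoothing and the planner

### 3.1 Smoothing a correction

Partition $A$ into dyadic cells of side $2^{-\ell}$. In each cell, place $(k+1)^d$ *nodes* on the tensor grid with local coordinates $(i+\frac12)/(k+1)$, $0\le i\le k$. On each cell, let $I_\ell f$ be the polynomial of degree at most $k$ in every variable that agrees with $f$ at the nodes. By scaling,
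$$I_\ell f(a)=\sum_x\lambda_x(a)f(x),\qquad\sum_x|\lambda_x(a)|\le C, \tag{2}$$
where $x$ ranges over the nodes in the cell of $a$. So $I_\ell$ replaces the point mass at $a$ by a signed kernel that reproduces polynomials.

**Lemma 4 (Transfer for corrections).** *We have $\|f-I_\ell f\|_\infty\le C[f]_\beta2^{-\beta\ell}$. In particular, under Assumption 1, the function $g(a)=\int u\,dP_h(\cdot\mid s,a)$ satisfies*
$$\|g-I_\ell g\|_\infty\le CL\|u\|_\infty2^{-\beta\ell}$$
*for every bounded Borel $u$.*

*Proof.* On a cell, $f$ is within $C[f]_\beta2^{-\beta\ell}$ of its Taylor polynomial of degree $k$ at the center. The operator $I_\ell$ reproduces this polynomial, and (2) bounds its effect on the remainder. ∎

A correction of size $2^t\varepsilon$ can thus be estimated to accuracy $\varepsilon$ from about $2^{td/\beta}$ nodes, with $4^t$ samples at each. If one sample is a recursive plan of cost $(2^t\varepsilon)^{-q}$, the total is $\varepsilon^{-q}$ for every $t$. The exponent $q$ therefore reproduces itself from one step to the next.

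### 3.2 Algorithm and main result

The algorithm has an integer parameter $w\geq1$, which groups the levels $t=0,1,\dots$ into blocks of length $w$. Level $t$ belongs to block $b_t=1+\lfloor t/w\rfloor$. Its grid and sample size are
$$\ell_t=\Big\lceil\tfrac1\beta\log_2\big(C_0L2^twb_t^2\big)\Big\rceil,\qquad n_t=\big\lceil C_14^tw^2b_t^5\log(eK)\big\rceil. \tag{3}$$
The constants $C_0,C_1\ge1$ depend only on $\beta$ and $d$, and are fixed in Appendix A.

> **Algorithm 1: $\mathrm{Plan}_h(s,\varepsilon)$**
>
> 1. If $h>H$ or $\varepsilon\ge2B$, return the value $0$ and a fixed action. Such a run is called *trivial*.
> 2. Set $J=\lceil\log_2(8B/\varepsilon)\rceil$ and $\varepsilon_t=2^{t-2}\varepsilon/\gamma$.
> 3. For each $0\le t\le J$ and each node $x$ of $I_{\ell_t}$, average $n_t$ independent samples, drawn as follows.
>    - For $t<J$, draw $S'\sim P_h(\cdot\mid s,x)$. The sample is $\gamma$ times the value of $\mathrm{Plan}_{h+1}(S',\varepsilon_t)$ minus $\gamma$ times the value of $\mathrm{Plan}_{h+1}(S',\varepsilon_{t+1})$. If both runs are trivial, skip the level and set its averages to zero.
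>    - For $t=J$, the sample is a reward at $(h,s,x)$.
> 4. Interpolate the averages of level $t$ with $I_{\ell_t}$ to obtain $\widehat g_t$, and set $\widehat Q=\sum_{t=0}^J\widehat g_t$.
> 5. Find $\widehat a$ with $\widehat Q(\widehat a)\ge\sup\widehat Q-\varepsilon/16$. Return $\widehat a$ and the value $\widehat V=\widehat Q(\widehat a)$ clipped to $[0,B]$.

The algorithm calls the simulator only at the input state and at states that the simulator has returned.

**Theorem 5 (Planning with continuous actions).** *Let Assumption 1 hold, and let $H<\infty$, $\gamma\in(0,1]$ and $\varepsilon>0$. For every $h\le H$ and $s$, the output of $\mathrm{Plan}_h(s,\varepsilon)$ satisfies*
$$\mathbb E\exp\big((\widehat V-V_h^*(s))^2/\varepsilon^2\big)\le2,\qquad\mathbb E\big[V_h^*(s)-Q_h^*(s,\widehat a)\big]\le2\varepsilon.$$
*With $p=q+1/w$ and $M_w=CK\log(eK)\,w^{q+1}$, its number of calls is at most*
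$$\Big(\frac{2B}{\varepsilon}\Big)^{p}M_w\sum_{i=0}^{H-h}(\gamma^pM_w)^i. \tag{4}$$
*A nontrivial run uses at most $C$ real arithmetic operations and comparisons per call, given the schedule (3).*

*Proof sketch.* The mean output of a recursive run is a fixed Borel function of its input state. So each level is a regression with a fixed target, and Lemma 4 bounds its bias. Independent errors add in quadrature within a block. We apply the maximal inequality to each block separately, so that expensive samples pay only for the grid of their own block. The full proof is in Appendix A.

## 4 Rates and lower bounds

Let $\Lambda=1+H^{-1}\log(1/\varepsilon)$.

**Theorem 6 (Lower bound).** *There is $L_0=L_0(\beta,d)\geq1$ such that, for all $L\ge L_0$, $H\ge1$ and $\varepsilon\le1/16$,*
$$N_H(\varepsilon)\ge(cK)^H\Lambda^{(d/\beta)(H-1)}\varepsilon^{-q}.$$
*The bound holds even if only one of the two requirements in (1) is imposed. The hard MDPs have $S=[0,1]$, do not depend on $h$, and pay rewards only at step $H$ from the input state.*

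*Proof sketch.* Each state has a hidden type. At a good state, actions near a hidden center make good successors slightly more likely. This advantage is divided among $w$ nested bumps with flat tops. Their derivatives have disjoint supports, so the bumps do not compete for the smoothness budget. Each carries a share $1/w$ of the advantage and can be narrower by a factor $w^{1/\beta}$. This multiplies the cost of each step by $w^{d/\beta}$, and there is room for $w$ of order $\Lambda$ (Appendix B).

**Corollary 7 (Rates).** *Let $L\ge L_0$. The upper bounds below also hold for all $L\ge1$.*

*(a) For all $H\ge1$ and $\varepsilon\le1/16$,*
$$(cK)^H\Lambda^{(d/\beta)(H-1)}\ \le\ \varepsilon^{2+d/\beta}N_H(\varepsilon)\ \le\ \big(CK\log(eK)\big)^H\Lambda^{(d/\beta+3)H}.$$

*(b) For $\gamma\in(0,1)$, the exponent $p^*=\limsup_{\varepsilon\to0}\log N_\gamma(\varepsilon)/\log(1/\varepsilon)$ satisfies $p^*>q$ and*
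$$\frac{\log(cK)}{\log(1/\gamma)}\ \le\ p^*\ \le\ \inf_{w\ge1}\max\Big\{q+\frac1w,\ \frac{\log M_w}{\log(1/\gamma)}\Big\}.$$
*In particular, $p^*$ is finite, and $p^*\to q$ as $\gamma\to0$. As $L\to\infty$, we have $p^*=(1+o(1))\log K/\log(1/\gamma)$, uniformly in $\gamma\in[\frac12,1)$.*

The condition on the transition law cannot be replaced by one on the optimal values.

**Proposition 8 (Smooth values do not suffice).** *Replace the condition on $P_h$ in Assumption 1 by $[Q_h^*(s,\cdot)]_\beta\le L$ for all $h$ and $s$. For $L\geq L_0$ and $\varepsilon\le1/16$, every $\varepsilon$-planner for the undiscounted problem then needs at least $(cK)^H\varepsilon^{-2-dH/\beta}$ calls, even under deterministic dynamics.*

## 5 Discussion

**New and Borrowed Ingredients.** Telescoping over accuracies is multilevel Monte Carlo (Heinrich, 1998; Giles, 2008), which Beck et al. (2023) apply to Bellman equations. Interpolating small corrections on coarse grids is the principle of sparse grids (Smolyak, 1963) and multilevel collocation (Teckentrup et al., 2015). The signed smoothing in the action and its modulus bound come from Haußmann et al. (2026). The new step is that Assumption 1 makes the corrections of a recursive planner smooth in proportion to their size, although the planner maximizes at every state. The lower bound combines bandit bumps (Kleinberg, 2004; Bubeck et al., 2011), the hidden path of Kearns et al. (2002), and a contraction of information like the one in broadcasting on trees (Evans et al., 2000).

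**Remaining Problems.** *Logarithms.* We do not determine the exact power of $\Lambda$, which lies between $(d/\beta)(H-1)$ and $(d/\beta+3)H$. The two exponential bases also differ by a factor of order $\log(eK)$. *Dimension.* We have not optimized the constants in $d$ and $\beta$. *Adaptation.* The planner needs $\beta$ and $L$, and it does not exploit a small set of near-optimal actions.

## AI Disclosure

This paper, including its proofs, was produced by Claude (Anthropic). It has not been verified by a human.

## References

- A. Antos, C. Szepesvári, R. Munos. Fitted Q-iteration in continuous action-space MDPs. *NeurIPS*, 2007.
- D. Auger, A. Couëtoux, O. Teytaud. Continuous upper confidence trees with polynomial exploration – consistency. *ECML PKDD*, 2013.
- S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv preprint, 2023.
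- S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári. X-armed bandits. *JMLR*, 2011.
- C.-S. Chow, J. Tsitsiklis. An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE Trans. Automatic Control*, 1991.
- W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.
- M. Haußmann, M. M. Çelikok, M. Kandemir. Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates. arXiv:2605.05791, 2026.
- S. Heinrich. Monte Carlo complexity of global solution of integral equations. *J. Complexity*, 1998.
- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
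- R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.
- I. Lev-Yehudi, V. Indelman. Graph sparse sampling: Breaking the curse of the horizon in continuous MDP planning. arXiv:2607.05359, 2026.
- W. Mao, K. Zhang, Q. Xie, T. Başar. POLY-HOOT: Monte-Carlo planning in continuous space MDPs with non-asymptotic analysis. *NeurIPS*, 2020.
- D. Maran, A. M. Metelli, M. Papini, M. Restelli. Projection by convolution: Optimal sample complexity for reinforcement learning in continuous-space MDPs. *COLT*, 2024.
- M. Meunier, C. Reisinger, Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224, 2025.
- J. Rust. Using randomization to break the curse of dimensionality. *Econometrica*, 1997.
- S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Doklady*, 1963.
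- Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.
- A. Teckentrup, P. Jantsch, C. Webster, M. Gunzburger. A multilevel stochastic collocation method for partial differential equations with random input data. *SIAM/ASA J. Uncertainty Quantification*, 2015.
- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Appendix

## A Proof of Theorem 5

Let $\|X\|_\psi=\inf\{z>0:\mathbb Ee^{X^2/z^2}\le2\}$. This norm is monotone in $|X|$ and satisfies $\mathbb E|X|\le\|X\|_\psi\le2\operatorname{ess\,sup}|X|$. We use two standard inequalities:
$$\Big\|\sum_iX_i\Big\|_\psi^2\le C\sum_i\|X_i\|_\psi^2,\qquad\Big\|\max_{i\le G}|X_i|\Big\|_\psi\le C\sqrt{\log(eG)}\,\max_i\|X_i\|_\psi. \tag{5}$$
The first holds for independent centered variables (Vershynin, 2018, Proposition 2.6.1). The second holds for arbitrary variables (van der Vaart and Wellner, 1996, Lemma 2.2.2).

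By (3), the number of nodes of level $t$ satisfies
$$G_t=(k+1)^d2^{d\ell_t}\le CK\big(C_02^twb_t^2\big)^{d/\beta}. \tag{6}$$

### A.1 Accuracy

We prove $\|\widehat V-V_h^*(s)\|_\psi\le\varepsilon$ for all $s$ and $\varepsilon$ by backward induction on $h$. For $h=H+1$ the error is zero. For $\varepsilon\ge2B$, the error and the action gap are at most $B$. Consider a nontrivial run.

*Step 1 (targets).* Let $u_t(s')$ be the mean value returned by $\mathrm{Plan}_{h+1}(s',\varepsilon_t)$. It is Borel in $s'$, because a run is a finite composition of Borel kernels and Borel maps. By induction, $\|u_t-V^*_{h+1}\|_\infty\le\varepsilon_t$. Also $u_J=0$, since $\varepsilon_J\ge2B$.

A sample of level $t$ at the action $a$ has mean $g_t(a)$, where
$$g_t(a)=\gamma\int(u_t-u_{t+1})\,dP_h(\cdot\mid s,a)\quad(t<J),\qquad g_J(a)=r_h(s,a).$$
The sum telescopes, so
$$\Big\|\sum_{t=0}^Jg_t-Q_h^*(s,\cdot)\Big\|_\infty\le\gamma\|u_0-V_{h+1}^*\|_\infty\le\frac\varepsilon4. \tag{7}$$

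*Step 2 (size of a level).* Every sample $X$ of level $t$ satisfies
$$\|X\|_\psi\le2^t\varepsilon,\qquad\text{and}\qquad[g_t]_\beta\le L2^t\varepsilon. \tag{8}$$
For $t=J$, this follows from $2^J\varepsilon\ge8$.

For $t<J$, condition on $S'$ and subtract $V_{h+1}^*(S')$ from both recursive outputs. By induction, the conditional norm of $X$ is at most $\gamma(\varepsilon_t+\varepsilon_{t+1})\le2^t\varepsilon$. Integrating the exponential moment over $S'$ gives the first bound. The second follows from Assumption 1 and $\gamma\|u_t-u_{t+1}\|_\infty\le2^t\varepsilon$.

*Step 3 (bias).* By Lemma 4, (8) and (3),
$$\sum_{t=0}^J\|g_t-I_{\ell_t}g_t\|_\infty\le\sum_{t\ge0}\frac{C\varepsilon}{C_0wb_t^2}=\frac{C\varepsilon}{C_0}\sum_{b\ge1}\frac1{b^2}\le\frac\varepsilon{16}, \tag{9}$$
where we fix $C_0$ large enough for the last inequality.

*Step 4 (noise).* Let $Z_t=\widehat g_t-I_{\ell_t}g_t$. These random functions are independent and centered. Centering multiplies $\|\cdot\|_\psi$ by at most $3$. So (8), (5) and (2) give $\|Z_t(a)\|_\psi\le C2^t\varepsilon/\sqrt{n_t}$ for each $a$.

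Let $W_b$ be the sum of the $Z_t$ with $t\le J$ in block $b$. It has at most $w$ terms, so
$$\|W_b(a)\|_\psi\le\frac{C\varepsilon}{\sqrt{C_1wb^5\log(eK)}}.$$

Let $t$ be the last of these levels. The partitions are nested, so $W_b=I_{\ell_t}W_b$. By (2), $\|W_b\|_\infty$ is at most $C$ times the maximum of $|W_b|$ over $G_t$ nodes. Since $t<wb$, (6) gives $\log(eG_t)\le Cwb\log(eK)$. The maximal inequality in (5) and the triangle inequality over the blocks now yield
$$\Big\|\sup_a\Big|\sum_{t=0}^JZ_t(a)\Big|\Big\|_\psi\le\sum_{b\ge1}\frac{C\varepsilon}{\sqrt{C_1}\,b^2}\le\frac\varepsilon4, \tag{10}$$
where we fix $C_1$ large enough.

*Step 5 (maximization).* By (7), (9) and (10),
$$\|\widehat Q-Q_h^*(s,\cdot)\|_\infty\le\frac{5\varepsilon}{16}+Y,\qquad\|Y\|_\psi\le\frac\varepsilon4.$$
Clipping does not increase the error, so $|\widehat V-V_h^*(s)|\le3\varepsilon/8+Y$. The norm of this bound is at most $3\varepsilon/4+\varepsilon/4$, which completes the induction. The action gap is at most $2(5\varepsilon/16+Y)+\varepsilon/16$, and its mean is at most $2\varepsilon$.

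### A.2 Number of calls

Let $U_{H+1}=0$ and $U_h=M_w(1+\gamma^pU_{h+1})$, with $M_w\ge1$. We show by induction that a run at step $h$ makes at most $U_h(2B/\varepsilon)^p$ calls, which is (4). Trivial runs make none.

By (3) and (6), the number of samples of level $t$ satisfies
$$G_tn_t\le CK\log(eK)\,w^q\,2^{qt}\,b_t^{2q+1}.$$
Since $2^{-t/w}\le2^{1-b_t}$ and each block has $w$ levels,
$$\sum_{t\ge0}G_tn_t2^{-pt}\le CK\log(eK)\,w^{q+1}\sum_{b\ge1}b^{2q+1}2^{1-b}\le CK\log(eK)\,w^{q+1}. \tag{11}$$

If a level $t<J$ is not skipped, then $U_{h+1}\ge1$ and $\varepsilon_t<2B$. One of its samples takes one call and two recursive runs, so it costs at most
$$3U_{h+1}(2B/\varepsilon_t)^p=3\cdot4^p\,\gamma^pU_{h+1}(2B/\varepsilon)^p\,2^{-pt}.$$
A sample of level $J$ costs one call, and $1\le8^p(2B/\varepsilon)^p2^{-pJ}$. Multiply these costs by $G_tn_t$, sum over $t$, and apply (11). As $p\le q+1$, the total is at most $M_w(1+\gamma^pU_{h+1})(2B/\varepsilon)^p$ when the constant in $M_w$ is large enough.

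### A.3 Running time

Averaging and interpolation take $O(1)$ operations per sample. It remains to implement line 5.

Rescale a cell of the finest partition to the unit cube. There $\widehat Q$ is a polynomial with $(k+1)^d$ coefficients, which take $O(J)$ operations to compute. All samples are bounded by $B$ in absolute value, so this polynomial and its gradient are bounded by $CB(J+1)$.

Consider the statement that the maximum of this polynomial over one closed box is at least its maximum over another. By quantifier elimination over the reals (Basu et al., 2006), it is equivalent to a fixed Boolean combination of polynomial inequalities in the coefficients and the corners. So it can be decided in $O(1)$ operations.

Halve the cube along each coordinate in turn, always keeping the better half. Since $2^J\ge8B/\varepsilon$, after $O(J)$ halvings the center of the remaining box is within $\varepsilon/16$ of optimal on the cell. Take the best center over all cells. This rule is Borel and costs $O(JG_J)$ operations, while level $J$ alone makes $n_JG_J\ge JG_J$ calls. ∎

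## B Proofs for Section 4

### B.1 Nested bumps

Fix a $C^\infty$ function $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^d$ and has compact support in $(-\frac12,\frac12)^d$. For $\tau\in(0,1]$, let $\varphi_\tau(a)=\sum_{z\in\mathbb Z^d}\varphi((a-z)/\tau)$. Then $0\le\varphi_\tau\le1$, $\varphi_\tau(0)=1$, and
$$\int_{[0,1)^d}\varphi_\tau(a-v)\,dv\le\tau^d\quad\text{for every }a. \tag{12}$$

**Lemma 9 (Smoothness of nested bumps).** *There is $C_\varphi=C_\varphi(\beta,d)\ge1$ such that, for all $w\ge1$, $\tau\in(0,1]$ and $\theta_t\in[-1,1]$,*
$$\Big[\sum_{t=0}^{w-1}\theta_t2^{-\beta t}\varphi_{\tau2^{-t}}\Big]_\beta\le C_\varphi\tau^{-\beta}.$$
*The same bound holds for every translate of the sum.*

*Proof.* Put $\tau_t=\tau2^{-t}$. Multiplying the sum by $\tau^\beta$ turns it into $\sum_t\theta_t\tau_t^\beta\varphi_{\tau_t}$. Fix two points of $\mathbb R^d$ at distance $\rho>0$.

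The terms with $\tau_t<\rho$ have derivatives of order $k$ bounded in total by $C\sum_{\tau_t<\rho}\tau_t^{\beta-k}\le C\rho^{\beta-k}$, because $\beta>k$.

A derivative of $\varphi_{\tau_t}$ of order $k+1$ vanishes unless the distance to $\mathbb Z^d$ lies in $(\tau_t/4,\tau_t/2)$. These intervals are disjoint. Since $\beta\le k+1$, the sum of the terms with $\tau_t\ge\rho$ therefore has derivatives of order $k+1$ bounded by $C\rho^{\beta-k-1}$. By the mean value theorem, its derivatives of order $k$ differ by at most $C\rho^{\beta-k}$ between the two points. ∎

Let $\sigma=(2C_\varphi/L)^{1/\beta}$ and $L_0=2\cdot8^\beta C_\varphi$. For $L\geq L_0$, we have $\sigma\le1/8$ and $\sigma^{-d}=cK$.

### B.2 Two families of trees

We first use an *ideal simulator*, in which every transition creates a new vertex. Appendix B.4 replaces it by a fixed MDP.

A vertex has a visible depth $h$ and a visible real index $j\ge0$. It also has a hidden type $y\in\{0,1\}$ and a hidden center $v$, drawn independently and uniformly from $[0,1)^d$. A call with action $a$ at depth $H$ returns a Bernoulli reward with mean
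$$\tfrac12+\tfrac y4\,2^{-\beta j}\varphi_{\sigma2^{-j}}(a-v).$$
A call at depth $h<H$ returns the reward $0$ and a new child of depth $h+1$. The two families differ in the law of this child.

- **Lock family.** Put $\tau=\sigma$. The child has index $j$, and it has type $1$ with probability $y\,\varphi_\tau(a-v)$.
- **Multiscale family.** Fix an integer $w\ge1$ and put $\tau=\sigma w^{-1/\beta}$. An offset $t$ is drawn uniformly from $\{0,\dots,w-1\}$. The child has index $j-t$, and it has type $1$ with probability
$$\tfrac12+y\,\xi_t(a-v),\qquad\xi_t=\tfrac14\,2^{-\beta t}\varphi_{\tau2^{-t}}.$$
The root has index at least $(H-1)(w-1)$, so all indices are nonnegative.

*Values.* With $\gamma=1$, the optimal value of a vertex depends only on $(h,j,y)$. Type $1$ exceeds type $0$ by
$$\Delta_{h,j}=\tfrac14\,2^{-\beta j}\quad\text{(lock)},\qquad\Delta_{h,j}=4^{-(H-h+1)}2^{-\beta j}\quad\text{(multiscale)}. \tag{13}$$
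Indeed, all actions have the same value under type $0$, and $a=v$ maximizes every bump under type $1$. So (13) follows by induction, where the multiscale recursion is
$$\Delta_{h,j}=\frac1w\sum_{t=0}^{w-1}\frac14\,2^{-\beta t}\Delta_{h+1,j-t}.$$
Under type $1$, every action with $\operatorname{dist}(a-v,\mathbb Z^d)\ge\sigma/2$ misses all bumps and has action gap $\Delta_{h,j}$.

### B.3 Information per call

A *strategy* on a vertex is a deterministic adaptive rule that makes a bounded number $n$ of calls at this vertex and its descendants. The number $n$ may depend on the responses. Let $\mathbb P_0$ be the law of the responses when the vertex has type $0$, and $\mathbb P_{1,v}$ their law when it has type $1$ and center $v$. These laws have the same finite support.

**Lemma 10 (Information per call).** *In both families, every strategy on a vertex of depth $h$ and index $j$ satisfies*
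$$\int\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{1,v})\,dv\le\kappa_{h,j}\,\mathbb E_0n,\qquad\kappa_{h,j}=\sigma^d\,\tau^{d(H-h)}\,2^{-(2\beta+d)j}.$$
*By convexity, the same bound holds for $\mathrm{KL}(\mathbb P_0\,\|\int\mathbb P_{1,v}\,dv)$.*

*Proof.* We use backward induction on $h$.

*Step 1 (last step).* For $0\le x\le\frac14$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+x)\big)=-\tfrac12\log(1-4x^2)\le\tfrac83x^2.$$
Apply the chain rule and integrate over $v$. The law of the actions under $\mathbb P_0$ does not involve $v$, so (12) bounds the contribution of each call by $\frac16\,2^{-2\beta j}(\sigma2^{-j})^d\le\kappa_{H,j}$.

*Step 2 (isolating a child).* Let $h<H$, and number the children of the vertex in order of creation. For child $i$, let $a_i$ be the action that created it, $t_i$ its offset, and $n_i$ the number of calls in its subtree. In the lock family, $t_i=0$. Let $f_{i,y}$ be the probability of the responses observed in this subtree, given the calls, when the child has type $y$. All other hidden variables of the subtree are integrated out.

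A sequence of responses determines the calls of the strategy. Its probability is the same as if these calls had been fixed in advance. Given the type and center of the parent, this probability factors over the children.

Under $\mathbb P_0$, the offsets and types of the children do not depend on the actions. We may therefore generate them in advance, together with independent randomness for each subtree. Let $\mathcal G_i$ be generated by $t_i$ and by all the randomness of the other children. Both $a_i$ and the event that child $i$ is created are $\mathcal G_i$-measurable. Given $\mathcal G_i$, the calls in subtree $i$ form a strategy on that child, with response laws $f_{i,0}$ and $f_{i,1}$. By induction,
$$\mathrm{KL}(f_{i,0}\,\|\,f_{i,1})\le\kappa_{h+1,j-t_i}\,\mathbb E_0[n_i\mid\mathcal G_i,\ \text{child $i$ has type }0]. \tag{14}$$
Sums and products over $i$ below run over the children that are created.

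*Step 3 (lock family).* With $x_i=\varphi_\tau(a_i-v)$,
$$\frac{d\mathbb P_{1,v}}{d\mathbb P_0}=\prod_i\Big(1-x_i+x_i\frac{f_{i,1}}{f_{i,0}}\Big).$$
By concavity of the logarithm, the negative logarithm of factor $i$ is at most $x_i\log(f_{i,0}/f_{i,1})$. All children have type $0$ under $\mathbb P_0$. Conditioning on $\mathcal G_i$ and using (14) and (12), we obtain
$$\int\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{1,v})\,dv\le\tau^d\kappa_{h+1,j}\,\mathbb E_0\sum_in_i\le\kappa_{h,j}\,\mathbb E_0n.$$

*Step 4 (multiscale family).* Here
$$\frac{d\mathbb P_{1,v}}{d\mathbb P_0}=\prod_i\big(1+2\xi_{t_i}(a_i-v)\,m_i\big),\qquad m_i=\frac{f_{i,1}-f_{i,0}}{f_{i,1}+f_{i,0}}.$$
Given $\mathcal G_i$, the responses in subtree $i$ have the law $(f_{i,0}+f_{i,1})/2$. So $\mathbb E_0[m_i\mid\mathcal G_i]=0$. Summing over these responses also gives
$$\mathbb E_0[m_i^2\mid\mathcal G_i]=\sum\frac{(f_{i,1}-f_{i,0})^2}{2(f_{i,1}+f_{i,0})}\le\sum\big(\sqrt{f_{i,1}}-\sqrt{f_{i,0}}\big)^2\le\mathrm{KL}(f_{i,0}\,\|\,f_{i,1}).$$
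The child has type $0$ with conditional probability $\frac12$. So (14) bounds the last term by $2\kappa_{h+1,j-t_i}\mathbb E_0[n_i\mid\mathcal G_i]$.

Apply $-\log(1+x)\le-x+x^2$, valid for $|x|\le\frac12$, to each factor. The linear terms have mean zero. By (12), $\int4\xi_t(a-v)^2\,dv\le\frac14\tau^d2^{-(2\beta+d)t}$. Therefore
$$\int\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{1,v})\,dv\le\frac12\,\mathbb E_0\sum_i\tau^d2^{-(2\beta+d)t_i}\kappa_{h+1,j-t_i}\,n_i=\frac{\kappa_{h,j}}2\,\mathbb E_0\sum_in_i,$$
and $\sum_in_i\le n$. ∎

### B.4 Proof of Theorem 6

Take either family, with a root index $j$ such that $\Delta_{1,j}=4\varepsilon$. We show that a planner with $N\le1/(8\kappa_{1,j})$ calls violates each requirement in (1) on some MDP.

*Step 1 (a fixed MDP).* Let $D=16(N+1)^2$. Build a finite tree in which each vertex of depth $h<H$ has $D$ children for every pair of offset and type. All centers are independent. A transition draws the offset and the type as in Appendix B.2, and then one of the $D$ copies uniformly.

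Name the root $0$, and give the other vertices independent uniform names in $(0,1)$. All remaining points of $S=[0,1]$ have reward zero. These points and the vertices of depth $H$ lead to the absorbing state $1$. Almost every draw of centers and names defines an MDP, and its values satisfy (13).

*Step 2 (smoothness).* Let $|u|\le1$, and let $\bar u_{t,y}$ be the average of $u$ over the children with offset $t$ and type $y$. At a multiscale vertex of type $1$,
$$\int u\,dP(\cdot\mid s,a)=\text{const}+\frac1w\sum_{t=0}^{w-1}(\bar u_{t,1}-\bar u_{t,0})\,\xi_t(a-v).$$
By Lemma 9, its seminorm is at most $C_\varphi\tau^{-\beta}/(2w)=C_\varphi\sigma^{-\beta}/2\le L$. At a lock vertex the seminorm is at most $2C_\varphi\sigma^{-\beta}=L$, and that of the rewards is at most $C_\varphi\sigma^{-\beta}/4$. All other transitions do not depend on the action. So Assumption 1 holds.

*Step 3 (coupling).* Almost surely, the planner never calls a vertex whose name it has not seen. With probability at least $1-N^2/D\ge15/16$, all the copy numbers drawn are distinct. Until a repetition occurs, every child has a fresh center and a fresh name. So the interaction with the random MDP can be coupled with the ideal simulator, with failure probability at most $1/16$. In the ideal interaction, the names count as internal randomness of the planner.

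*Step 4 (testing).* Consider the joint law of the root center, the internal randomness and the responses. Condition on the internal randomness and apply Lemma 10. The ideal laws for the two root types have divergence at most $\kappa_{1,j}N\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

For the value, the two laws of $\widehat V$ in the random MDPs are within $1/4+2/16=3/8$ in total variation. The two mean errors therefore sum to at least $4\varepsilon(1-3/8)>2\varepsilon$.

For the action, the event $\operatorname{dist}(\widehat a-v,\mathbb Z^d)<\sigma/2$ has probability $\sigma^d\le1/8$ under the ideal law of type $0$. In the random MDP of type $1$, its probability is thus at most $1/8+1/4+1/16<1/2$. The mean action gap there exceeds $2\varepsilon$.

Each requirement fails on average over one of the random MDPs, and so it fails on some fixed MDP.

*Step 5 (parameters).* In the lock family, take $2^{-\beta j}=16\varepsilon\le1$. Since $2\beta+d=\beta q$, we obtain
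$$N_H(\varepsilon)\ge\tfrac18\,\sigma^{-dH}(16\varepsilon)^{-q}.$$
If $\varepsilon>16^{-(H+1)}$, then $\Lambda<7$, and this bound proves the theorem.

Otherwise, use the multiscale family with $2^{-\beta j}=4^{H+1}\varepsilon\le\sqrt\varepsilon$ and $w=1+\lfloor j/H\rfloor$. Then $j\ge(H-1)(w-1)$ and $j\ge\log(1/\varepsilon)/(2\beta)$, so $w\ge\max\{1,j/H\}\ge c\Lambda$. We obtain
$$N_H(\varepsilon)\ge\tfrac18\,\sigma^{-dH}\,w^{(d/\beta)(H-1)}\,(4^{H+1}\varepsilon)^{-q}\ge(cK)^H\Lambda^{(d/\beta)(H-1)}\varepsilon^{-q}.\qquad∎$$

### B.5 Proof of Corollary 7

*(a)* The lower bound is Theorem 6. For the upper bound, run Algorithm 1 with accuracy $\varepsilon/2$ and $w=\lceil\Lambda\rceil\le2\Lambda$. By (4), it makes at most $(4H/\varepsilon)^{q+1/w}HM_w^H$ calls. Now use $\varepsilon^{-1/w}\le e^H$ and $H(4H)^{q+1}\le C^H$.

*(b), upper bound.* Let $H$ be the least integer with $\gamma^H/(1-\gamma)\le\varepsilon/4$. Truncation at $H$ changes the action values by at most $\varepsilon/4$. So Algorithm 1 with accuracy $\varepsilon/4$ on the truncated problem satisfies (1).

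For fixed $w$, (4) bounds the number of calls by
$$\Big(\frac{8}{(1-\gamma)\varepsilon}\Big)^pHM_w\max\{1,\gamma^pM_w\}^H.$$
Since $H=\log(1/\varepsilon)/\log(1/\gamma)+O_\gamma(1)$, the exponent of this bound is $\max\{p,\log M_w/\log(1/\gamma)\}$.

*(b), lower bounds.* The MDPs of Theorem 6 pay only at step $H$, so discounting multiplies their root values by $\gamma^{H-1}$. Hence $N_\gamma(\varepsilon)$ is at least the bound of Theorem 6 at accuracy $\varepsilon'=\varepsilon\gamma^{-(H-1)}$, for every $H$ with $\varepsilon'\le1/16$. The largest such $H$ gives $N_\gamma(\varepsilon)\ge(cK)^H$, and so $p^*\ge\log(cK)/\log(1/\gamma)$.

To prove $p^*>q$, take $H=\lceil\alpha\log(1/\varepsilon)\rceil$ with $0<\alpha\le1/(2\log(1/\gamma))$. Then $\varepsilon'\le\sqrt\varepsilon$. For small $\varepsilon$, the value of $\Lambda$ at $\varepsilon'$ is at least $1/(4\alpha)$, so
$$N_\gamma(\varepsilon)\ge cK\big[cK\gamma^q(4\alpha)^{-d/\beta}\big]^{H-1}\varepsilon^{-q}.$$
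For $\alpha$ small enough, the bracket is at least $e$, and $p^*\ge q+\alpha$.

The limit as $\gamma\to0$ follows by fixing $w$ and then letting $w\to\infty$. The statement for $L\to\infty$ follows from the choice $w=1$. ∎

### B.6 Proof of Proposition 8

Let the state record the past actions, and let $\rho=\sigma(16\varepsilon)^{1/\beta}\leq\sigma$. Rewards vanish before step $H$. The last reward is Bernoulli with mean
$$\frac12+4\varepsilon y\prod_{h=1}^H\varphi_\rho(a_h-v_h),$$
where $y\in\{0,1\}$ and the centers $v_h$ are independent and uniform. The function $Q_h^*$ is given by the same expression with the product stopped at $h$. By Lemma 9, its seminorm in $a_h$ is at most $4\varepsilon C_\varphi\rho^{-\beta}\le L$.

As in Step 1 of Lemma 10, the divergence from $y=0$ to $y=1$, averaged over the centers, is at most $\frac83(4\varepsilon)^2\rho^{dH}N$. The two root values differ by $4\varepsilon$. Under $y=1$, a first action that misses the bump at $v_1$ has gap $4\varepsilon$. The testing step of Appendix B.4 shows that the divergence must exceed $1/8$. So
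$$N\ge c\,\varepsilon^{-2}\rho^{-dH}\ge(cK)^H\varepsilon^{-2-dH/\beta}.\qquad∎$$
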